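\documentclass[final,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Unconstrained Traveling Tournament Problem is at least as hard to approximate as metric TSP and is approximable within $7/4+\eps$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every fixed $\eps>0$, the metric unconstrained Traveling Tournament Problem has a polynomial-time $(7/4+\eps)$-approximation algorithm. A $\rho$-approximation algorithm for it yields a $(\rho+\eps)$-approximation algorithm for metric TSP, so every ratio below $111/110$ is NP-hard to achieve.
\end{abstract}

\begin{keyword}
Traveling Tournament Problem \sep Approximation algorithms \sep Inapproximability \sep Traveling Salesman Problem
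\MSC 90C27 \sep 68Q25
\end{keyword}

\end{frontmatter}

\section{Introduction}

The Traveling Tournament Problem (TTP) of Easton, Nemhauser and Trick~\cite{ENT} asks for a double round-robin schedule with the least total travel. In TTP($k$), a team may play at most $k$ consecutive home games and at most $k$ consecutive away games. The unconstrained problem, UTTP, has no such limit. See~\cite{survey} for a recent survey.

NP-hardness was proved for UTTP by Bhattacharyya~\cite{Bh} and for TTP($3$) by Thielen and Westphal~\cite{TW}. Bendayan, Cheriyan and Cheung~\cite{BCC} then showed that UTTP is APX-complete, by an L-reduction from the Traveling Salesman Problem (TSP) with distances one and two. They did not state an inapproximability ratio. Zhao and Xiao~\cite{ZX} later proved that TTP($k$) is APX-hard for every fixed $k\ge3$. Membership of UTTP in APX is due to Imahori, Matsui and Miyashiro~\cite{IMM}. Their ratio of $2.75$ is the best we know of in the literature. It drops to $2.25$ if an optimal TSP tour is supplied.

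We strengthen both halves of the APX-completeness theorem of~\cite{BCC}, for metric distances and with or without the no-repeaters constraint. First, we show that any approximation ratio for UTTP carries over to metric TSP with an arbitrarily small loss. Hence no ratio below $111/110$ is possible unless $\mathrm{P}=\mathrm{NP}$. Second, we give a deterministic $(7/4+\eps)$-approximation algorithm. It does not need an optimal tour as input. Its running time is polynomial for each fixed $\eps>0$, with an exponent that depends on $\eps$.

Both results come from one scheduling construction. As in~\cite{IMM,YIMM}, we align the circle method with a tour. In~\cite{IMM}, the fixed team of the circle method accounts for an additive term of $1$ in the ratio. We make the corresponding cost negligible by using four fixed teams in each half of the schedule. In exchange, the other teams travel in pairs, half of them along a slightly longer second tour. A dynamic program then finds two such tours whose average length is at most $3/2+\eps$ times the TSP optimum.

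Several ingredients are borrowed. Pairs of teams are scheduled as units in algorithms for TTP($2$), for example in~\cite{XK}. The dynamic program guesses the edges of an optimal tour in cuts that this tour crosses only a few times. This technique goes back to Blum et al.~\cite{Blum}, and our recursive use of it is modeled on Traub, Vygen and Zenklusen~\cite{TVZ}; see also~\cite{Li} for states of the kind we use. Placing most teams in one city, as our reduction does, is the idea behind the reductions in~\cite{Bh,BCC}.

\subsection{The Traveling Tournament Problem}

We identify each team with its city. UTTP is the following problem.

\textbf{Input:} A set $V$ of $n\ge4$ teams, with $n$ even, and nonnegative integer distances $d(u,v)$ that are symmetric and satisfy the triangle inequality. As in~\cite{BCC}, distinct teams may be at distance zero.

\textbf{Output:} A \emph{schedule} of minimum cost. A schedule has $2n-2$ days and satisfies two conditions:
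\begin{itemize}
\item each team plays exactly one game on each day;
\item each team visits each other team exactly once.
\end{itemize}
A team starts at home, moves directly from the venue of each game to that of the next, and ends at home. The \emph{cost} is the total distance covered by all teams. The optional \emph{no-repeaters} constraint forbids two teams to meet on consecutive days.

\subsection{Tours and block tours}

Let $\tau$ be the length of a shortest tour through $V$, and let
\[
\delta=\frac1{n^2}\sum_{u\in V}\sum_{v\in V}d(u,v)
\]
be the average distance. The following facts are standard; see~\cite{IMM}.

\begin{lemma}\label{lem:basic}
From a schedule of cost $c$, a tour of length at most $c/n$ can be obtained in polynomial time. In particular, $c\ge n\tau$. Moreover, $\delta\le\tau/4$.
\end{lemma}

\begin{proof}
Shortcut the closed walk of the team that travels least. For the last claim, let $u_0,\dots,u_{n-1}$ be a shortest tour. Then $\sum_i d(u_i,u_{i+j})\le\min\{j,n-j\}\,\tau$, and summing over $j$ gives $n^2\tau/4$.
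\end{proof}

We use two results about TSP. The first improves the bound $117/116$ of~\cite{CC}.

\begin{prop}[Nagda, Raghavan and Thakurta {\cite[Theorem 4.1]{NRT}}]\label{prop:NRT}
For every $\eps>0$, it is NP-hard to approximate metric TSP within $111/110-\eps$.
\end{prop}

In the \emph{multi-depot TSP}, some points of a metric space are depots. The task is to cover all points by disjoint cycles of minimum total length, each containing exactly one depot. A cycle may be a single point or a doubled edge.

\begin{prop}[Xu and Rodrigues~\cite{XR}; see also~\cite{DKM}]\label{prop:XR}
For every fixed number of depots, the multi-depot TSP has a polynomial-time $3/2$-approximation algorithm.
\end{prop}

\begin{definition}
The \emph{span} of a path is the distance between its two ends. A \emph{block tour} is a tour $C$ together with a partition of $V$ into subpaths of $C$, called \emph{blocks}, each having an even number of teams. Its \emph{weight} is the length $d(C)$ plus the sum of the spans of the blocks.
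\end{definition}

\section{Construction of a UTTP schedule from a block tour}\label{sec:schedule}

This section proves the following statement.

\begin{prop}\label{prop:schedule}
For every $\eps>0$ there are $\beta>0$ and $n_0$ with the following property. Given an instance with $n\ge n_0$ teams and a block tour of weight $w$ whose blocks have at most $\beta n$ teams, one can compute in polynomial time a schedule without repeaters of cost at most $n\bigl((1+\eps)w+\delta\bigr)$.
\end{prop}

Let $C$ be the given tour, and put $L=d(C)\le w$ and $m=n/2$. Fix a small rational $\gamma\in(0,1/4]$, and put $\beta=\gamma^2$ and $g=\lceil\gamma m\rceil$. Throughout this section, $n$ is large in terms of $\gamma$, and the constants hidden by $O(\cdot)$ are absolute.

\subsection{Couples and groups}

Write $C=x_0y_0x_1y_1\cdots x_{m-1}y_{m-1}$, with subscripts modulo $m$, so that every block is a union of \emph{couples} $\{x_i,y_i\}$. The couple that gets index $0$ is chosen in Lemma~\ref{lem:start}. Put
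\[
H=m-2,\qquad r=\lfloor (m-4)/2\rfloor,\qquad r'=m-4-r,\qquad \theta=r'-r.
\]
Thus $\theta\in\{0,1\}$ and $H=2r+2+\theta=2r'+2-\theta$. Divide the couples, in the order $0,\dots,m-1$, into four \emph{arcs} $A,Q,B,P$ with $r,2,r',2$ couples, respectively.

Let $K$ be a prime with $\sqrt n<K\le4\sqrt n$ that does not divide $H$. It exists because this range contains two primes by Bertrand's postulate, and their product exceeds $H$. Note that $K$ is odd and $K\le\beta m\le g$.

Divide $A$ and $B$ into \emph{groups}, each consisting of between $g$ and $2g$ consecutive couples. The couples of a group $G$ have \emph{local indices} $0,\dots,|G|-1$. A couple is \emph{critical} if it lies in $P\cup Q$, or if its local index $i$ satisfies
\[
\min\bigl\{\,i,\ |G|-1-i,\ \bigl|i-|G|/2\bigr|\,\bigr\}\le K.
\]
Break every block that contains a critical couple into single couples, and let $w'$ be the weight of the new block tour. From now on, ``block'' refers to this block tour. A block with more than one couple lies inside one group, on one side of its midpoint.

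\begin{lemma}\label{lem:start}
Let $S=\sum_{k=0}^{m-1}d(x_k,x_{H-k})$. One of the $m$ choices of couple $0$ gives
\[
nw'+2S\le n(w+\delta)+O(\gamma nL).
\]
\end{lemma}

\begin{proof}
Choose couple $0$ uniformly at random. The critical couples form $O(m/g)$ intervals of length $O(K)$. Hence a given block is broken with probability $O((\beta m+K)/g)=O(\gamma)$. Breaking a block raises the weight by at most its length. So the expectation of $w'$ is at most $w+O(\gamma L)$.

For one fixed numbering, put $S_s=\sum_k d(x_k,x_{s-k})$. Then $|S_{s+1}-S_s|\le L$, and shifting the numbering by $u$ gives $S=S_{H+2u}$. So the expectation of $S$ is at most
\[
\frac1m\sum_{s=0}^{m-1}S_s+L=\frac1m\sum_{k,l}d(x_k,x_l)+L.
\]
Each of the four distances between couples $k$ and $l$ is at least $d(x_k,x_l)-d(x_k,y_k)-d(x_l,y_l)$. Therefore $n^2\delta\ge4\sum_{k,l}d(x_k,x_l)-8mL$, and the expectation of $2S$ is at most $n\delta+6L$.
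\end{proof}

We try all $m$ choices and keep one that minimizes $nw'+2S$.

For each block, with couples $a,\dots,b$, put $\sigma(i)=i+1$ for $a\le i<b$ and $\sigma(b)=a$. The permutation $\sigma$ preserves each group and fixes each critical couple. Define $y'_{\sigma(i)}=y_i$, and let
\[
C'=y'_0x_0y'_1x_1\cdots y'_{m-1}x_{m-1}.
\]
Thus $C'$ arises from $C$ by moving the last team of each block to the front of that block. It is a shortcut of the walk obtained from $C$ by adding the detour $x_ay_bx_a$ in each block. Hence
\begin{equation}\label{eq:twotours}
d(C)+d(C')\le2w'.
\end{equation}

\subsection{A draft schedule}

The schedule has two halves. In half~1, the four teams of $P$ are the \emph{pivots}, and the other couples get the \emph{labels} $0,\dots,H-1$ in the order $A,Q,B$. In half~2, the teams of $Q$ are the pivots, and the labels are given in the order $B,P,A$. In each half, we call the three labeled arcs the \emph{first}, \emph{middle} and \emph{last} arc. Pivots do not play in the draft.

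Put $\theta_1=0$ and $\theta_2=\theta$. Half $h$ has $H$ \emph{slots}, numbered $\theta_h,\dots,\theta_h+H-1$, and each slot has two days. Labels $k<l$ meet in the slot $t\equiv k+l\pmod H$, as follows:
\begin{itemize}
\item if $k+l<\theta_h+H$, then $t=k+l$ and $k$ visits $l$;
\item otherwise, $t=k+l-H$ and $l$ visits $k$.
\end{itemize}
Label $k$ is \emph{idle} in the slot $t\equiv2k\pmod H$.

If a group $G$ has smallest label $k_0$ in a half, put $t_0=2k_0$ when $G$ is in the first arc, and $t_0=2k_0-H$ when it is in the last arc. The \emph{away period} of $G$ consists of the slots $t\ge t_0+|G|$ of the half in which $G$ is in the first arc, and the slots $t<t_0+|G|$ of the other half. The remaining slots form its \emph{home period}.

\begin{lemma}\label{lem:labels}
The meetings of labels have the following properties.
\begin{enumerate}
\item[(i)] A label $k$ of the first arc is away exactly in the slots $t>2k$, where it visits label $t-k$. The one exception is that label $0$ is idle in slot $H$, if this slot exists. A label $k$ of the last arc is away exactly in the slots $t<2k-H$, where it visits label $t-k+H$.
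\item[(ii)] Two couples of $A\cup B$ meet once in each half, and each visits the other once.
\item[(iii)] The labels of the middle arc host all labels of the other two arcs. The one exception is that label $r$ visits label $r+2$ in half~1 when $\theta=1$.
\item[(iv)] Local indices $i\ne j$ of a group $G$ meet in slot $t_0+i+j$. Labels of $G$ visit labels outside $G$ only in its away period, and host them only in its home period.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $2k<H$ in the first arc and $2k>\theta_h+H$ in the last arc. This gives (i) and the first claim of (iv). It also shows that the smaller label is the visitor within the first arc, and the larger label is the visitor within the last arc. So (ii) holds within $A$ and within $B$.

Consider the couples in position $I$ of $A$ and position $J$ of $B$, counted from $0$. Their labels sum to $I+J+r+2$ in half~1 and to $I+J+r'+2$ in half~2. So the couple of $A$ is the visitor in half~1 exactly when $I+J<r'$, and in half~2 exactly when $I+J\ge r'$. This proves (ii).

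The middle labels are $r,r+1$ in half~1, where $\theta_1+H=2r+2+\theta$. They are $r',r'+1$ in half~2, where $\theta_2+H=2r'+2$. This gives (iii).

For the rest of (iv), let $k$ be a label of $G$ and $l$ a label outside $G$. Suppose that $G$ is in the first arc. If $k$ visits $l$, then $l\ge k_0+|G|$ and $t=k+l\ge t_0+|G|$. If $k$ hosts $l$, then $t=k+l$ with $l<k_0$, or $t=k+l-H<k$; in both cases $t<t_0+|G|$.

Now suppose that $G$ is in the last arc. If $k$ visits $l$, then $l<k_0$ and $t=k+l-H<t_0+|G|$. If $k$ hosts $l$, then $t=k+l-H$ with $l\ge k_0+|G|$, or $t=k+l\ge k_0$. In both cases $t\ge t_0+|G|$, because $k_0+|G|\le H$.
\end{proof}

Each label $k$ has two \emph{roles}, $X_k$ and $Y_k$. When labels $k$ and $l$ meet, the games are $X_kX_l$ and $Y_kY_l$ on the first day of the slot, and $X_kY_l$ and $Y_kX_l$ on the second day. The roles of the visiting label play away.

The $X$-role of couple $i$ is always played by $x_i$. Its $Y$-role is played by $y_i$, with one exception: \emph{on the first day of each slot in the home period of its group, it is played by $y'_i$.} The resulting games form the \emph{draft}.

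\begin{lemma}\label{lem:draft}
In the draft, two teams from different couples of $A\cup B$ meet exactly twice. In each half, a team of the middle arc meets each team of every other labeled couple exactly once.

By reversing the venues of $O(g)$ games inside each group, and of at most four other games, we can ensure the following. The two games of each pair in $A\cup B$ have opposite venues, and a team of the middle arc hosts all its games against $A\cup B$.
\end{lemma}

\begin{proof}
Consider first a team of the middle arc. By Lemma~\ref{lem:labels}(iii) and (iv), each label that it meets is in its away period or belongs to a critical couple. So these games are not affected by the exception above. We reverse the four games, if any, of the exceptional meeting in (iii).

A pair in $A\cup B$ that contains an $x$-team is not affected either, and Lemma~\ref{lem:labels}(ii) applies to it.

Suppose that $y_i$ and $y_j$ are in different groups. By (iv), $y_i$ visits $y_j$ exactly when couple $i$ visits couple $\sigma(j)$. By (ii), this happens exactly once. The same holds with $i$ and $j$ exchanged.

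Finally, let $i\ne j$ be local indices of one group $G$. By (iv), any two couples of $G$ meet once in its away period and once in its home period. So $y_i$ and $y_j$ meet once in the away period, in the roles of couples $i,j$, and once in the home period, in the roles of couples $\sigma(i),\sigma(j)$. The two games are in different halves if $i+j$ and $\sigma(i)+\sigma(j)$ are both less than $|G|$ or both at least $|G|$. If, in addition, $\sigma$ preserves the order of $i$ and $j$, then the venues are opposite.

It remains to count the other pairs. The permutation $\sigma$ reverses the order of at most $|G|$ pairs, and $\sum_{i\in G}|\sigma(i)-i|\le2|G|$. For fixed $i$, the threshold $|G|$ separates $i+j$ from $\sigma(i)+j$ for at most $|\sigma(i)-i|$ values of $j$. For fixed $j$, it separates $\sigma(i)+j$ from $\sigma(i)+\sigma(j)$ for at most $|\sigma(j)-j|$ values of $i$. Hence at most $5|G|$ pairs have both games at one venue, and we reverse one game of each.
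\end{proof}

\subsection{Completing the schedule}

We make the reversals of Lemma~\ref{lem:draft} and then add three extra days to each half. In this subsection, labels and slots are read modulo $H$ unless stated otherwise. In each half, define three matchings of roles:
\begin{itemize}
\item $M_1$ consists of all pairs $X_kY_k$.
\item $M_2$ consists of all pairs $X_kY_{k+K}$.
\item $M_3$ consists of the pairs $X_{jK}X_{(j+1)K}$ for even $j$ and $Y_{jK}Y_{(j+1)K}$ for odd $j$. Here $0\le j\le H-1$ if $H$ is even, and $0\le j\le H-2$ if $H$ is odd.
\end{itemize}
Since $K$ is coprime to $H$, these matchings are perfect, except that $M_3$ misses $X_{-K}$ and $Y_0$ when $H$ is odd.

We need these to be matchings of teams as well. We claim that in each half there is a bijection $\varphi$ from the roles to the non-pivot teams such that
\begin{equation}\label{eq:phi}
\parbox{0.82\textwidth}{each role $Z$ of label $k$ is played by $\varphi(Z)$ on the first days of the slots $2k-K$, $2k$ and $2k+K$.}
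\end{equation}
Only $Y$-roles in blocks of more than one couple need attention. Such a couple is not critical. If its local index is $i$, the three slots are $t_0+2i-K$, $t_0+2i$ and $t_0+2i+K$. They all precede $t_0+|G|$ if $i<|G|/2$, and they all follow it otherwise. The same case holds throughout the block. So we can take $\varphi$ to assign the teams $y_i$ throughout the block, or the teams $y'_i$ throughout the block. This proves the claim.

Remove the games of $M_2$ and $M_3$ from the draft. They are played instead, at the same venues, on an \emph{$M_2$-day} and an \emph{$M_3$-day}. On an \emph{$M_1$-day}, the two teams of each labeled couple play each other, at the $x$-team in half~1 and at the $y$-team in half~2. The days are ordered as follows:
\[
M_1,\ M_3,\ M_2,\ \text{slots of half 1},\ \text{slots of half 2},\ M_3,\ M_2,\ M_1.
\]
There are $2(2H+3)=2n-2$ days.

Fix a half. A \emph{vacancy} is a pair of a non-pivot team and a day of a slot on which that team now has no game. If $H$ is odd, we also count two \emph{virtual} vacancies, for $\varphi(X_{-K})$ and $\varphi(Y_0)$, on the first day of slot $H-K$. A \emph{route} is a set of vacancies that contains each of the $2H$ non-pivot teams once and each of the $2H$ days of the slots once.

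\begin{lemma}\label{lem:routes}
The vacancies can be partitioned into four routes with the following property. For each route and each slot $t$ with $K<t<H-K$, the two vacancies of the route in slot $t$ belong to roles whose labels are within $K$ of $t/2$, or to roles whose labels are within $K$ of $(t+H)/2$. Which case holds depends only on the route and the parity of $\lfloor t/K\rfloor$.
\end{lemma}

\begin{proof}
Regard the vacancies as the edges of a bipartite graph on teams and days. Say that the first days of the slots have type~1 and the second days have type~2.

Fix a type and a label $k$. On days of this type, both roles of $k$ are vacant in slot $2k$, one of them is vacant in slot $2k+K$, and the other is vacant in slot $2k-K$. For type~2 this is immediate from $M_2$. For type~1 it follows from the alternation in $M_3$, together with the virtual vacancies.

Call the two vacancies of one role and one type a \emph{link}. Both belong to the same team; for type~1 this is~\eqref{eq:phi}. Every team has exactly one link of each type.

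The links of a given type that join slots $t$ and $t+K$ correspond to the labels $k$ with $2k\equiv t$ or $2k\equiv t+K\pmod H$. Since $K$ is odd, there are exactly two such labels, whatever the parity of $H$. Their two links form a $4$-cycle. So the graph is an edge-disjoint union of $4$-cycles, and each vertex lies on exactly two of them.

Color each $4$-cycle alternately red and blue. When the integers $t$ and $t+K$ are both slot numbers, we choose the alternation as follows. One link, the \emph{low} one, has $2k\in\{t,t+K\}$. The other has $2k\in\{t+H,t+K+H\}$ modulo $2H$. Exactly one of $\lfloor t/K\rfloor$ and $\lfloor(t+K)/K\rfloor$ is even, and we make the low link red in the corresponding slot.

The red graph and the blue graph are $2$-regular and bipartite, so each splits into two perfect matchings. These are the four routes. If $K<t<H-K$, then both $4$-cycles through each day of slot $t$ were colored by the rule above. So the red vacancies in slot $t$ come from low links if $\lfloor t/K\rfloor$ is even, and from the other links if it is odd. The opposite holds for blue.
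\end{proof}

Each pivot is assigned one route, and on each day it visits the team that its route specifies. On the three extra days of their half, the four pivots play a single round-robin among themselves. Each of these games is given the venue opposite to that of the same pair's game in the other half.

If $H$ is odd, we make one adjustment. The two pivots whose routes contain the virtual vacancies play each other on the day of these vacancies. They visit $\varphi(X_{-K})$ and $\varphi(Y_0)$ on the $M_3$-day instead, and on that day the other two pivots play each other. The remaining four games among the pivots fill the $M_1$-day and the $M_2$-day.

\begin{lemma}\label{lem:feasible}
The routes can be assigned to the pivots so that the result is a schedule without repeaters.
\end{lemma}

\begin{proof}
Under any assignment, each team plays once on each day. Each pair in $A\cup B$ meets once at each venue, by Lemma~\ref{lem:draft} and the choice of venues on the $M_1$-days. A team of $P$ visits every team outside $P$ in half~1. In half~2, it hosts $A\cup B$ by Lemma~\ref{lem:draft}, and it hosts the teams of $Q$ because they are the pivots. The same holds with $P$ and $Q$, and the two halves, exchanged. Pairs inside $P$ or inside $Q$ meet once in each half, at opposite venues. So we have a schedule.

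Extend the types to the extra days: an $M_3$-day has type~1, and $M_1$- and $M_2$-days have type~2. Within $A\cup B$, two $x$-teams or two $y$-teams meet only on days of type~1, and all other pairs meet only on days of type~2. The types alternate except on the last two days, and $M_1\cap M_2=\emptyset$. So there is no repeater within $A\cup B$.

Every other pair meets once in each half. It can therefore repeat only on the last day of half~1 and the first day of half~2. On these two days, the pivots follow their routes.

We assign the routes of half~1 first. If $p\in P$ meets a team $u$ of $A\cup B$ on the first day of half~2, forbid $p$ the route that ends at $u$. Each pivot is forbidden at most one route, and each route is forbidden to at most one pivot, so a permitted assignment exists. Next, if $q\in Q$ meets a team $u$ on the last day of half~1, forbid $q$ the route of half~2 that starts at $u$. Again a permitted assignment exists, and no repeater remains.
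\end{proof}

\subsection{The cost of the schedule}

We use two elementary observations.
\begin{enumerate}
\item[(O1)] Moving the position of one team on one day by a distance $\Delta$ changes its travel by at most $2\Delta$.
\item[(O2)] If each couple is assigned $O(1)$ pairs of teams lying within $O(g)$ couples of it along $C$, then the distances of all these pairs sum to $O(gL)$.
\end{enumerate}
For (O2), bound each distance by the short subpath of $C$ between the two teams. Each edge of $C$ is then used $O(g)$ times.

\begin{lemma}\label{lem:cost}
The schedule costs at most $nw'+2S+O(gL)$.
\end{lemma}

\begin{proof}
We start from the draft before the reversals, with pivots and idle teams at home. In it, the teams of $P\cup Q$ play $O(1)$ away games, which cost $O(L)$.

\emph{Ideal itineraries.} For a couple $i$ of $A\cup B$, define an ideal itinerary for each of its teams. In a slot in which couple $i$ visits couple $j$, team $x_i$ is at $x_j$ and then at $y_j$, while $y_i$ is at $y'_j$ and then at $x_j$. In all other slots, both are at home.

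By Lemma~\ref{lem:labels}(i), a couple $i$ of $A$ makes a single trip, which runs across the two halves and visits the other couples in cyclic order. So the ideal itineraries of $x_i$ and $y_i$ have lengths at most $d(C)$ and $d(C')+2d(x_i,y_i)$.

A couple $k$ of $B$ makes two trips, each in cyclic order. In half~1, it goes from couple $H-k$ to couple $k-1$. In half~2, it goes from couple $k+1$ to couple $H-k-1$, except that it stops one couple earlier if $\theta=1$ and $k=r+2$. So the same bounds hold after adding $2d(x_k,x_{H-k})$ for $x_k$ and $2d(y_k,y'_{H-k})$ for $y_k$.

Put $\omega_j=d(x_j,y_j)+d(x_j,y'_j)$. Then $\sum_j\omega_j\le2L$, and
\[
d(y_k,y'_{H-k})\le d(x_k,x_{H-k})+\omega_k+\omega_{H-k}.
\]
For $k\in B$ we have $1\le H-k\le r'$, so $H-k\notin B$. Hence $\sum_{k\in B}d(x_k,x_{H-k})\le S/2$. By~\eqref{eq:twotours}, the ideal itineraries have total length at most
\[
m\bigl(d(C)+d(C')\bigr)+2S+O(L)\le nw'+2S+O(L).
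\]

\emph{The draft.} Fix a group $G$, and let $\ell_G$ be the length of the subpath of $C$ through $G$. Then $\sum_{j\in G}\omega_j\le2\ell_G$. By Lemma~\ref{lem:labels}(iv), a team of $G$ can be away from its ideal position only if it is a $y$-team, and only on the first day of a slot $t=t_0+s$ with $0\le s\le2|G|-2$. There are $O(g)$ such days. Fix one of them.

In local indices, couple $i$ is located at couple
\[
p(i)=\begin{cases}\max\{i,s-i\}&\text{if $G$ is in the first arc,}\\ \min\{i,s-i\}&\text{if $G$ is in the last arc.}\end{cases}
\]
A value outside $0,\dots,|G|-1$ stands for a couple outside $G$. The map $p$ takes each value at most twice. Also $|p(i+1)-p(i)|\le1$, and each pair $\{j,j+1\}$ equals $\{p(i),p(i+1)\}$ for at most two values of $i$.

In the away period, $y_i$ is at its ideal position if $p(i)\notin G$, and within $\omega_{p(i)}$ of it otherwise. In the home period, $p$ maps $G$ into $G$, and $y_i$ is at $y'_{p(\sigma(i))}$. Its distance from its ideal position is then at most
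\[
\omega_{p(\sigma(i))}+d\bigl(x_{p(\sigma(i))},x_{p(i)}\bigr)+\omega_{p(i)}.
\]
The intervals between $i$ and $\sigma(i)$ cover each pair of consecutive indices at most twice. So the middle terms sum to at most $4\ell_G$. In both periods, the distances from the ideal positions therefore sum to $O(\ell_G)$ on the chosen day. By (O1), summing over all these days and all groups, the draft costs at most $O(gL)$ more than the ideal itineraries.

\emph{Reversals and extra days.} By (O1), reversing a game inside $G$ costs at most $4\ell_G$. So the reversals of Lemma~\ref{lem:draft} cost $O(gL)$ in total.

Removing a game between $u$ and $v$ and leaving both at home costs at most $2d(u,v)$. So does playing such a game on an extra day. Each role is played by a team within $\beta m\le g$ couples of its own couple, and $K\le g$. Hence (O2) applies, and the games of $M_1$, $M_2$ and $M_3$ cost $O(gL)$. Hosting a pivot causes no further travel.

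\emph{Pivots.} Consider the moves of a pivot between consecutive days. Only $O(K+H/K)=O(g)$ of them involve an extra day, involve a slot outside the range $K<t<H-K$, or change $\lfloor t/K\rfloor$. Each of these costs at most $L$. By Lemma~\ref{lem:routes}, every other move that starts in slot $t$ joins two teams within $O(g)$ couples of the couple labeled $\lfloor t/2\rfloor$, or of the couple labeled $\lfloor(t+H)/2\rfloor$. By (O2), these moves cost $O(gL)$. There are eight pivots in all.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:schedule}]
Every step of the construction takes polynomial time. By Lemmas~\ref{lem:start}, \ref{lem:feasible} and~\ref{lem:cost}, we obtain a schedule without repeaters of cost at most $n(w+\delta)+O(\gamma nL)$. Since $L\le w$, it suffices to take $\gamma$ to be a small enough multiple of $\eps$.
\end{proof}

\section{Construction of a block tour}\label{sec:tour}

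Breaking a shortest tour into couples, in the better of the two possible ways, gives weight at most $3\tau/2$. Doing the same with a $3/2$-approximate tour only guarantees $9\tau/4$. We show that the two losses need not multiply.

\begin{prop}\label{prop:tour}
Fix $\eps,\beta>0$. For every sufficiently large even $n$, one can compute in polynomial time a block tour of weight at most $(3/2+\eps)\tau$ whose blocks have at most $\beta n$ teams.
\end{prop}

We may assume that $\tau>0$ and $\beta\le1$. Fix a rational $\eta\in(0,1)$. Let $R$ be a Hamiltonian path obtained by deleting one edge from a shortest tour. For $W\subseteq V$, the induced subgraph $R[W]$ is a union of disjoint paths, some of which may be single vertices. An \emph{annulus} is a set of the form $\{v:a\le d(z,v)\le b\}$ with $z\in V$. There are $O(n^3)$ distinct annuli.

\begin{lemma}\label{lem:tree}
There is an integer $k$, depending only on $\eta$, and a rooted binary tree of nonempty subsets of $V$ with the following properties.
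\begin{enumerate}
\item[(i)] The root is $V$, and each internal node is the disjoint union of its two children.
\item[(ii)] Each node $W$ is an intersection of at most $k$ annuli, and $R[W]$ has at most $k$ paths.
\item[(iii)] Each leaf has diameter at most $4\eta\tau$.
\item[(iv)] The spans of the paths of $R[W]$, summed over all leaves $W$, total at most $2\eta\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
We grow the tree from the root by repeatedly \emph{refining} a leaf $W$ with a center $z$ and an integer parameter $\kappa$. Put $f(v)=d(z,v)$. For real $a$, let $\nu(a)$ be the number of edges of $R[W]$ between $\{f\le a\}$ and $\{f>a\}$. Cut $W$ at every $a$ with $\nu(a)\le\kappa$, and let $W_1,\dots,W_q$ be the nonempty parts, in increasing order of $f$. For $j\ge2$, give $W_1\cup\dots\cup W_j$ the children $W_1\cup\dots\cup W_{j-1}$ and $W_j$.

Each new node is the intersection of $W$ with an annulus. It is separated from the rest of $W$ by at most $2\kappa$ edges of $R$, so $R$ induces at most $2\kappa$ more paths on it than on $W$.

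Call $[\min_{W_j}f,\max_{W_j}f)$ the \emph{range} of $W_j$. The ranges are disjoint, and $\nu>\kappa$ on each of them. By the triangle inequality, $\int\nu(a)\,da\le d(R[W])$. Hence
\begin{equation}\label{eq:range}
\text{the ranges of $W_1,\dots,W_q$ have total length at most }d(R[W])/\kappa.
\end{equation}

To obtain (iii), take a maximal set of points with pairwise distances greater than $\eta\tau$. It has at most $1/\eta$ points, since it has a tour of length at most $\tau$. For each of its points $z$ in turn, refine all leaves with center $z$ and $\kappa=\lceil1/\eta\rceil$. Every resulting leaf has a point within $\eta\tau$ of some such $z$. By~\eqref{eq:range}, the whole leaf lies within $2\eta\tau$ of $z$. So (iii) holds, and later refinements preserve it.

As long as (iv) fails, we perform the following \emph{phase}. Call the leaves at the start of the phase \emph{old}. Let $k_0$ be the largest number of paths that $R$ induces on an old leaf, and number the paths on each old leaf. The phase has rounds $i=1,\dots,k_0$. In round $i$, consider each old leaf $W$ that has an $i$th path, and let $s,t$ be the ends of this path. Refine every current leaf contained in $W$ with center $s$ and $\kappa=\lceil k_0/\eta\rceil$.

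For each $a\in[0,d(s,t))$, some edge of this path joins $\{f\le a\}$ to $\{f>a\}$, where $f=d(s,\cdot)$. Unless $a$ is in the range of one of the resulting leaves inside $W$, that edge now joins two different leaves. So the edges of the path that join different leaves have total length at least $d(s,t)$ minus the total length of these ranges. By~\eqref{eq:range}, the subtracted amounts sum to at most $\tau/\kappa\le\eta\tau/k_0$ over all old leaves in one round.

The spans at the start of the phase total more than $2\eta\tau$. So the phase increases the length of the edges of $R$ that join different leaves by more than $2\eta\tau-\eta\tau=\eta\tau$. Hence there are fewer than $1/\eta$ phases. By induction on the phases, the number of rounds, the parameters $\kappa$ and the two quantities in (ii) are bounded by a computable function of $\eta$.
\end{proof}

Consider a tour, or a system of disjoint paths, in which some edges are \emph{marked}; a tour must have at least one marked edge. Its \emph{segments} are the paths left after deleting the marked edges. Its \emph{potential} is
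\[
(\text{total length})+\tfrac12(\text{length of the marked edges})+(\text{total span of the segments}).
\]

\begin{lemma}\label{lem:dp}
For fixed $\eta$, one can compute in polynomial time a marked tour of potential at most $(3/2+7\eta)\tau$ whose segments have diameter at most $8\eta\tau$.
\end{lemma}

\begin{proof}
Compute $\hat\tau$ with $\tau\le\hat\tau\le2\tau$ by doubling a minimum spanning tree. Let $k$ be as in Lemma~\ref{lem:tree}.

A \emph{state} consists of a nonempty intersection $W$ of at most $k$ annuli and at most $k$ disjoint pairs $\{s,t\}\subseteq W$. We allow $s=t$. A \emph{solution} of the state is a marked system of disjoint paths that covers $W$ and has exactly these pairs as the ends of its paths. There are polynomially many states. We process them in order of increasing $|W|$ and store, for each, a candidate of least potential, if there is one. There are two kinds of candidates.

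\emph{Direct candidates.} Suppose that $W$ has diameter at most $4\eta\hat\tau$. Each pair with $s=t$ becomes a one-vertex path. Apply Proposition~\ref{prop:XR} to the rest of $W$, with the ends of the other pairs as depots. (If points remain but there are no depots, there is no direct candidate.) For each pair $s\ne t$, follow the cycle of $s$, move to $t$, follow the cycle of $t$, and shortcut the walk to a path from $s$ to $t$. No edge is marked.

\emph{Joined candidates.} Take the stored solutions of two states whose sets partition $W$. Add marked edges between ends of their paths, in any way that gives a solution of the present state. There are polynomially many choices. The segments do not change, and the potential is the sum of the two potentials plus $3/2$ times the length of the new edges.

Every segment of a stored solution has diameter at most $4\eta\hat\tau\le8\eta\tau$.

For a node $W$ of the tree in Lemma~\ref{lem:tree}, let $D_W$ be the total span of the paths that $R$ induces on the leaves contained in $W$. Consider the state formed by $W$ and the ends of the paths of $R[W]$. We claim that it stores a solution of potential at most
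\[
\tfrac32\,d(R[W])+\tfrac72\,D_W.
\]

Let $W$ be a leaf. Close each nontrivial path of $R[W]$ into a cycle, and shortcut one of its ends, which becomes a one-point cycle. This gives a multi-depot solution of length at most $d(R[W])+D_W$. So the direct candidate has length at most $\frac32(d(R[W])+D_W)+D_W$. Its segments have total span $D_W$, and the claim follows.

For an internal node, join the solutions stored for its two children by the edges of $R$ between the children. These solutions have the same pairs of ends as the corresponding paths of $R$. So the result is a solution for $W$, and the claim follows by induction.

Finally, for each state with $W=V$ and a single pair $\{s,t\}$, close the stored path by the marked edge $st$, and return the best tour found. When $s$ and $t$ are the ends of $R$, the potential is at most $\frac32\tau+\frac72\cdot2\eta\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tour}]
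Take the tour of Lemma~\ref{lem:dp}. Since $n$ is even, we can color its edges alternately with two colors. Mark $O(1/\beta)$ further edges, so that any $\lfloor\beta n\rfloor$ consecutive edges include a marked edge of each color. Each new mark splits a segment of diameter at most $8\eta\tau$, and so raises the potential by at most $20\eta\tau$. The potential is now at most $(3/2+O(\eta/\beta))\tau$.

Choose the color whose marked edges have the larger total length, and cut the tour at the marked edges of that color. Each resulting block has an even number of teams, and at most $\beta n$ of them. The span of a block is at most the total span of its segments plus the length of the marked edges inside it. The marked edges inside blocks have the other color, so they carry at most half of the marked length. Hence the weight of the block tour is at most the potential. It remains to take $\eta$ to be a small enough multiple of $\eps\beta$.
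\end{proof}

\section{Approximability of UTTP}

We can now state the main result.

\begin{thm}\label{thm:main}
The following hold for UTTP with metric distances, both with and without the no-repeaters constraint, and for every fixed $\eps>0$.
\begin{enumerate}
\item[(a)] If UTTP has a polynomial-time $\rho$-approximation algorithm for a constant $\rho$, then metric TSP has a polynomial-time $(\rho+\eps)$-approximation algorithm. It is NP-hard to approximate UTTP within any constant less than $111/110$.
\item[(b)] UTTP has a deterministic polynomial-time $(7/4+\eps)$-approximation algorithm. When $n$ is large enough in terms of $\eps$, its schedule costs at most $n\bigl((3/2+\eps)\tau+\delta\bigr)$.
\end{enumerate}
\end{thm}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\eps'>0$ be small, and let $\beta$ and $n_0$ be given by Proposition~\ref{prop:schedule} for $\eps'$. The schedules of that proposition have no repeaters, and Lemma~\ref{lem:basic} holds for all schedules. So the arguments below cover both versions of the problem.

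For (a), take a metric TSP instance with $N$ cities and optimum $\tau$. Let $n$ be the least even integer with
\[
n\ge\max\{n_0,\ (N+2)/\beta,\ N/\eps'\}.
\]
We may assume $\beta\le1$. Choose a city $v$, place $n-N+1$ teams there, and place one team in each other city. The shortest tour through the teams has length $\tau$. At most $2Nn$ ordered pairs of teams are at positive distance, and each distance is at most $\tau/2$. So $\delta\le N\tau/n\le\eps'\tau$.

Form a block that starts with a team at $v$, runs through the other cities in an optimal order, and ends with one or two teams at $v$, so that its size is even. Divide the remaining teams, all at $v$, into blocks of two. Every block has span zero and at most $N+2\le\beta n$ teams. So this block tour has weight $\tau$. By Proposition~\ref{prop:schedule}, there exists a schedule of cost at most $(1+2\eps')n\tau$.

A $\rho$-approximation algorithm therefore returns a schedule of cost at most $\rho(1+2\eps')n\tau$. Lemma~\ref{lem:basic} turns it into a tour of length at most $\rho(1+2\eps')\tau$. Taking $\eps'\le\eps/(2\rho)$ proves the first claim of (a). The second claim follows from Proposition~\ref{prop:NRT}.

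For (b), instances with a bounded number of teams are solved by exhaustive search. For larger $n$, Proposition~\ref{prop:tour} gives a block tour of weight at most $(3/2+\eps')\tau$ with blocks of at most $\beta n$ teams. Proposition~\ref{prop:schedule} turns it into a schedule of cost at most
\[
n\bigl((1+\eps')(3/2+\eps')\tau+\delta\bigr)\le n\bigl((3/2+\eps)\tau+\delta\bigr),
\]
provided that $\eps'$ is small enough. By Lemma~\ref{lem:basic}, this is at most $(7/4+\eps)n\tau$, and every schedule costs at least $n\tau$. \qed

\medskip
In the instances built for part (a), the ratio $\delta/\tau$ is arbitrarily small. So replacing the coefficient $3/2$ in part (b) by a smaller constant $\rho$ would give a $(\rho+\eps)$-approximation for metric TSP, for every $\eps>0$. We do not know whether UTTP and metric TSP have the same approximation threshold.

\end{document}
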